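# Constrained Optimal Consensus under Bounded Inputs in Multi-agent Systems with First, Second and Higher Order Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately networked agents with bounded inputs can meet at the solution of a constrained convex program. Every agent holds a private objective function and private inequality constraints, and both may vary in time. For single- and double-integrator agents we give a memoryless interior-point law that requires only relative positions from neighbors. It needs neither equal Hessians nor a common constraint. Each agent satisfies its own constraints at all times, and those of all other agents after a transient. On a fixed problem, the error and the inputs tend to zero at any chosen exponential rate. On a time-varying problem, inputs bounded by $U$ give an asymptotic error $O(U^{-1})$ for single integrators and $O(U^{-1/3})$ for double integrators. Integrators of order $m$ that share their states attain $O(U^{-1/(2m-1)})$. One planar example shows that all these orders are optimal, even for a centralized controller that knows the future.

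## 1. Introduction

In constrained optimal consensus, a group of agents must agree on the point that minimizes a sum of private convex functions under convex constraints. For first-order agents, projections are the usual tool (Nedić et al., 2010; Qiu et al., 2016; Lin et al., 2017). Agents with inertia are harder to control, since they cannot stop instantly at the boundary of their sets.

Adibzadeh et al. (2017) treated single and double integrators by combining a logarithmic barrier, a Newton direction and a consensus term. Their main results, Theorems 3.4 and 4.3, concern a fixed problem in which all local objectives have the same Hessian and all agents have the same constraint. Consensus is obtained up to a residual error, and no rate is given. To allow distinct constraints, they add estimators whose gains must dominate closed-loop signals.

A later stream of work enforces constraints on higher-order agents through a separate reference generator. Ma et al. (2024) considered linear agents in one common, fixed, compact set. Their agents start at rest, exchange auxiliary variables, and use gains that depend on the graph and on the convexity constants. Shangguan et al. (2026) allowed nonlinear agents and distinct fixed constraints. Their references come from a quadratic program coupled across the network, and convergence rests on a small-gain argument.

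Another stream lets the problem vary in time. Rahili and Ren (2017) studied the distributed unconstrained case, and Fazlyab et al. (2018) the centralized constrained one. The closest result is the exact tracking theorem of Sun and Ren (2020) for single integrators with unequal Hessians and moving constraints; see also Sun et al. (2023). The law of Sun and Ren uses inverse Hessians and time derivatives of the data, and it enforces relaxed constraints. Its constant coupling gain must dominate the barrier Hessians, which therefore have to stay bounded.

As far as we know, none of these works determines the accuracy that a given actuator permits. In this paper we do so, and we remove the structural hypotheses of Adibzadeh et al. at the same time. The table gives the asymptotic error when all inputs are bounded by a large number $U$ for all $t\ge0$. Each upper bound holds for every problem of the class, and one problem of the class gives the matching lower bound for every controller. Regular problems, defined in Section 3, include those with fixed constraints and moving objectives.

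| Problem | Single integrators | Double integrators | Order $m\ge3$ |
|---|---|---|---|
| Fixed | $0$ | $0$ | $0$ |
| Time-varying, regular | $0$ | $\Theta(U^{-1})$ | $\Theta(U^{-1/(m-1)})$ |
| Time-varying, Slater's condition only | $\Theta(U^{-1})$ | $\Theta(U^{-1/3})$ | $\Theta(U^{-1/(2m-1)})$ |

For orders one and two, our laws use no Hessian, no time derivative of the data and no estimator. Their form is the same in all three rows.

Several ingredients are borrowed. Mixed barrier and penalty functions go back to Fiacco and McCormick (1990). Lee et al. (2020) used a growing coupling gain to avoid global information in unconstrained problems. Our derivative bounds follow the idea of self-concordance (Nesterov & Nemirovskii, 1994), and our second-order Lyapunov functions are of the usual heavy-ball type (see, e.g., Alvarez, 2000). For linear model predictive control, Pfrommer et al. (2024) showed that the logarithmic barrier has an optimal ratio of error to smoothness along some direction. That is a centralized relative of the entry $\Theta(U^{-1})$ in the second row.

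Section 2 collects background material. Sections 3 and 4 treat single and double integrators, and Section 4 also covers higher orders. Section 5 derives the table and gives the extremal examples. Section 6 concludes, and the Appendix proves one technical lemma.

## 2. Notations and Preliminaries

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm. The operators $\nabla$ and $\nabla^2$ act on the space variable and $\partial_t$ acts on time. The symbol $D^r\varphi[Z_1,\dots,Z_r]$ denotes the $r$-th derivative in space and time jointly, along directions $Z=(h,\theta)$. A spatial direction $h$ is identified with $(h,0)$.

The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on the problem, the graph, the order and initial states of the agents, and the rate $\alpha$ introduced below. They never depend on $t$ or on the design parameter $\varepsilon$. A constant $C_T$ may also depend on a horizon $T$.

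### 2.2 Graph Theory

The agents are the nodes $1,\dots,N$ of an undirected graph $\mathcal G$, with $N\ge2$, and $\mathcal N_i$ is the set of neighbors of node $i$. Their positions $x_i\in\mathbb R^n$ are stacked in $x$, and their mean is $\bar x$. Let $L$ be the Kronecker product of the Laplacian with $I_n$, and let $\Pi x=x-\mathbf 1\otimes\bar x$. If $\mathcal G$ is connected, then $x^\top Lx\ge c|\Pi x|^2$ and $|Lx|\ge c|\Pi x|$.

### 2.3 Convex Optimization

A differentiable convex function satisfies the gradient inequality $\varphi(z')\ge\varphi(z)+\nabla\varphi(z)^\top(z'-z)$. If $z^*$ minimizes $\varphi$ over a convex set on which $\nabla^2\varphi\succeq\kappa I$, then every $z$ in that set satisfies
$$\varphi(z)-\varphi(z^*)\ge\tfrac\kappa2|z-z^*|^2. \tag{1}$$

### 2.4 Stability of Dynamical Systems

**Lemma 2.1.** *Let $b\in\mathbb R$. On $[T,\infty)$, suppose that $\mu>0$, $|\dot\mu|\le\alpha\mu$, $k>0$ and $ck\ge2\alpha|b|$. If $V\ge0$ and $\dot V\le-ckV+Ck\mu^b$, then*
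$$V(t)\le\max\{V(T)\mu(T)^{-b},\,2C/c\}\,\mu(t)^b .$$

*Proof.* The function $W=V\mu^{-b}$ satisfies $\dot W\le k(C-cW/2)$. ∎

## 3. Optimal Consensus for Single-integrator Dynamics

Consider the agents $\dot x_i=u_i$. They are to meet at the solution $z^*(t)$ of
$$\min_{z\in\mathbb R^n}\ F(z,t)=\sum_{i=1}^Nf_i(z,t)\quad\text{subject to}\quad g_l(z,t)\le0,\quad l=1,\dots,M. \tag{2}$$
Constraint $l$ belongs to agent $i(l)$. Agent $i$ knows only $f_i$ and its own constraints, whose indices form the set $I_i$.

*Assumption 1.*

a. The functions $f_i$ and $g_l$ are convex in $z$ and of class $C^q$ in $(z,t)$, where $q\ge3$. They and their derivatives up to order $q$ are bounded on each set $\{|z|\le R,\ t\ge0\}$.

b. $F(z,t)\to\infty$ as $|z|\to\infty$, uniformly in $t$. For each $R$ there is $\kappa_R>0$ such that $\nabla^2F\succeq\kappa_RI$ on $\{|z|\le R,\ t\ge0\}$.

*Assumption 2 (Slater's condition).* There are a number $s^\circ>0$ and a bounded curve $z^\circ(t)$ with $g_l(z^\circ(t),t)\le-s^\circ$ for all $l$ and $t$.

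*Assumption 3.* The graph $\mathcal G$ is connected.

Under these assumptions $z^*(t)$ is unique and bounded. We may also take $z^\circ$ smooth, with bounded derivative. To see this, sample it on a fine uniform time grid and interpolate with a smooth partition of unity. By convexity and the bound on $\partial_tg_l$, this loses at most half of $s^\circ$. Put $x^\circ=\mathbf 1\otimes z^\circ$.

Fix any $\alpha>0$, and for $\varepsilon\in[0,1]$ let
$$\mu(t)=\varepsilon+(1-\varepsilon)e^{-\alpha t},\qquad k=\mu^{-2},\qquad \gamma=\dot k/k\in[0,2\alpha].$$
Then $\max\{\varepsilon,e^{-\alpha t}\}\le\mu\le1$ and $\dot\mu\le0$, and every derivative of $\mu$ is $O(\mu)$.

If $\varepsilon\le e^{-\alpha T}$, then $\mu\le2e^{-\alpha T}$ on $[T,\infty)$. Hence a statement valid *for small $\mu$* holds for $t\ge T$ and $\varepsilon\le\varepsilon_0=e^{-\alpha T}$, once the constant $T\ge1$ is large. The proofs enlarge $T$ finitely many times. Each enlargement preserves the earlier estimates and their constants.

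Let $s_l=-g_l(x_{i(l)},t)$, $\lambda_l=\mu/s_l$ and $\Lambda=\sum_l\lambda_l$. On the set $\mathcal D=\{(x,t):s_l>0\text{ for all }l\}$, define
$$\Phi(x,t)=\sum_if_i(x_i,t)-\mu\sum_l\ln s_l+\frac k2x^\top Lx,\qquad p=\nabla\Phi,\qquad H=\nabla^2\Phi .$$
We propose the control law
$$u_i=-kp_i,\qquad p_i=\nabla f_i(x_i,t)+\sum_{l\in I_i}\lambda_l\nabla g_l(x_i,t)+k\sum_{j\in\mathcal N_i}(x_i-x_j). \tag{3}$$
For later use, note that
$$\partial_t\Phi=\sum_i\partial_tf_i-\dot\mu\sum_l\ln s_l+\sum_l\lambda_l\,\partial_tg_l+\frac{\gamma k}2x^\top Lx. \tag{4}$$

The size of the input will depend on how the problem moves.

**Definition 3.1.** Problem (2) is *fixed* if the $f_i$ and $g_l$ do not depend on $t$. It is *regular* if there is a bounded function $\omega(t)\in\mathbb R^n$ such that
$$|\nabla g_l^\top\omega+\partial_tg_l|\le C|g_l|\quad\text{at }(z^*(t),t),\text{ for all }l\text{ and }t .$$
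Set $\beta=0$ for fixed problems, $\beta=\frac12$ for the other regular problems, and $\beta=1$ otherwise. Write $\Omega=\mu^{-\beta}$.

A problem with time-invariant constraints is regular, with $\omega=0$. So is a problem in which the constraints with $g_l(z^*,t)\ge-c$ have uniformly linearly independent gradients. Independence conditions of this kind underlie the Lipschitz estimates of Subotić et al. (2020).

We begin with a global estimate.

**Lemma 3.2.** *On $\mathcal D$ we have $\Phi\ge c|x|-C$. Moreover, for some constant $C_1$, the function $G=p^\top(x-x^\circ)+C_1$ satisfies*
$$G\ge\Phi,\qquad G\ge c\,(1+|x|+\Lambda+kx^\top Lx).$$

*Proof.* Choose $R$ such that $F(z,t)\ge F(0,t)+2$ for $|z|=R$ and all $t$. Take $b$ with $|b|=1/R$ and $b^\top\bar x=|\bar x|/R$. The function $F-b^\top z$ has a minimizer $z_b$ in the open ball of radius $R$, so $\nabla F(z_b,t)=b$. The gradient inequalities for the $f_i$ at $z_b$ give
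$$\sum_if_i(x_i,t)\ge|\bar x|/R-C|\Pi x|-C .$$
Therefore
$$\sum_if_i(x_i,t)+\tfrac12x^\top Lx\ge c|x|-C. \tag{5}$$
Convexity gives $s_l\le C(1+|x|)$, and the bound on $\Phi$ follows.

For any $z$, the gradient inequalities at $x$ give
$$p^\top(x-\mathbf 1\otimes z)\ge\sum_if_i(x_i,t)-F(z,t)-M\mu-\sum_l\lambda_lg_l(z,t)+kx^\top Lx. \tag{6}$$
Take $z=z^\circ$ and use (5) to obtain the second bound on $G$. The first follows from $p^\top(x-x^\circ)\ge\Phi(x,t)-\Phi(x^\circ,t)$ and $\Phi(x^\circ,t)\le C$. ∎

Next we locate the minimizer of $\Phi$. For a constant $K$, call
$$\mathcal T_K=\{(x,t):\ |x_i-z^*(t)|\le K\sqrt\mu,\ \ |\Pi x|\le K\mu^2,\ \ s_l\ge\mu/K\ \text{ for all }i,l\}$$
a *tube*. For bounded $x$ and small $\mu$, the last two conditions imply
$$g_l(x_i,t)\le-\mu/K+C\mu^2<0\qquad\text{for all }i\text{ and all }l. \tag{7}$$

**Lemma 3.3.** *Let $\mu$ be small.*

*(a) If $|x|\le R$ and $|\Pi x|$ is below a positive constant depending on $R$, then*
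$$h^\top Hh\ge c|h|^2+\frac k2h^\top Lh+\mu\sum_l\bigl(\nabla g_l^\top h_{i(l)}/s_l\bigr)^2 .$$

*(b) $\Phi(\cdot,t)$ has a unique minimizer $x^c(t)$, and it lies in a tube. Moreover, $F(x_i^c,t)-F(z^*,t)\le M\mu+C\mu^2$.*

*Proof.* (a) Let $B_i=\nabla^2f_i(x_i,t)\succeq0$. If $|\Pi x|$ is small, then $\sum_iB_i$ is close to $\nabla^2F(\bar x,t)$, so $\sum_iB_i\succeq cI$. Also,
$$h_i^\top B_ih_i\ge\tfrac12\bar h^\top B_i\bar h-C|h_i-\bar h|^2 .$$
For large $k$ this gives $\sum_ih_i^\top B_ih_i+\frac k2h^\top Lh\ge c|h|^2$. The remaining terms of $H$ are those displayed and the positive semidefinite blocks $\lambda_l\nabla^2g_l$.

(b) A minimizer exists by Lemma 3.2 and the growth of the barrier at the boundary. At a minimizer $G=C_1$, so $|x^c|+\Lambda\le C$, and hence $s_l\ge c\mu$. The equation $p=0$ then gives $k|Lx^c|\le C$, so $|\Pi x^c|\le C\mu^2$. Uniqueness follows from (a).

Inequality (6) with $z=z^*$ gives $\sum_jf_j(x_j^c,t)\le F(z^*,t)+M\mu$. Replacing every $x_j^c$ by $x_i^c$ costs at most $C\mu^2$. By (7), the point $x_i^c$ is feasible for (2), so (1) gives $|x_i^c-z^*|\le C\sqrt\mu$. ∎

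In a tube, let
$$\|h\|=(h^\top Hh)^{1/2},\qquad \nu=-H^{-1}\partial_tp .$$
The field $\nu$ is the prediction term of Fazlyab et al. (2018). Here it appears only in the analysis. To control it we use a norm on space-time directions $Z=(h,\theta)$:
$$[Z]_0=|h|+\sigma|\theta|+\sqrt\mu\sum_l\frac{|\nabla g_l^\top h_{i(l)}+\theta\,\partial_tg_l|}{s_l},\qquad [Z]=[Z]_0+(kh^\top Lh)^{1/2}.$$
Here $\sigma=\sqrt\mu$ for fixed problems and $\sigma=1$ otherwise. The next lemma is proved in the Appendix.

**Lemma 3.4.** *In any tube, the following hold for small $\mu$.*

*(a) $c[h]\le\|h\|\le C[h]$, and $|h|\le[h]\le C|h|/\mu$.*

*(b) $|D^r\Phi[Z_1,\dots,Z_{r-1},h]|\le C\mu^{1-r/2}[Z_1]\cdots[Z_{r-1}]\,\|h\|$ for $2\le r\le q$.*

*(c) $|D^3\Phi[Z,h,h]|\le C\mu^{-1}|Z|\,\|h\|^2$.*

*(d) $[(\nu,1)]\le C\sqrt\mu\,\Omega$ and $\|\nu\|\le C\sqrt\mu\,\Omega^2$.*

*(e) Along a $C^1$ curve $x(t)$ in the tube, the vector $\xi=\dot x-\nu$ satisfies*
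$$\dot p=H\xi,\qquad \|\dot\nu\|\le C(\sqrt\mu\,\Omega^2+\Omega\|\xi\|).$$

By the implicit function theorem, $\dot x^c=\nu(x^c,t)$. Thus $|\dot x^c|\le C\mu^{-1/2}$ in all three cases.

To compare an arbitrary point of $\mathcal D$ with $x^c$, put
$$e=x-x^c,\quad P=\Phi(x,t)-\Phi(x^c,t),\quad S=p^\top e,\quad \Delta=\partial_t\Phi(x,t)-\partial_t\Phi(x^c,t).$$
Along any curve, $\dot P=p^\top\dot x+\Delta$. The following estimates hold arbitrarily close to the boundary of $\mathcal D$.

**Lemma 3.5.** *For bounded $x$ and small $\mu$,*
$$c(|e|^2+k|\Pi e|^2)\le P\le S,\qquad |\Delta|\le\tfrac14kS+C\mu .$$
*If in addition $P\le C\mu^3$, then $(x,t)$ lies in a tube and $F(x_i,t)-F(z^*,t)\le M\mu+C\mu^{3/2}$.*

*Proof.* Convexity gives $P\le S$. We also have
$$P=\int_0^1(1-\tau)\,e^\top H(x^c+\tau e,t)\,e\,d\tau .$$
Here $H\succeq kL$ for all $\tau$, and Lemma 3.3(a) applies for $\tau\le c$. This proves the lower bound on $P$.

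Write $S=(p(x,t)-p(x^c,t))^\top e$. Each convex term of $\Phi$ contributes a nonnegative amount. Let a superscript $c$ denote values at $x^c$, and put $\rho=s_l^c/s_l$. By the gradient inequalities for $g_l$ at both points, the $l$-th barrier contributes at least
$$(\lambda_l-\lambda_l^c)(s_l^c-s_l)=\mu(\rho-1)^2/\rho .$$
Hence $(\rho-1)^2/\rho\le S/\mu$, and so
$$|\ln\rho|\le\frac{|\rho-1|}{\sqrt\rho}\le\sqrt{S/\mu},\qquad |\lambda_l-\lambda_l^c|=\lambda_l^c|\rho-1|\le C\bigl(S/\mu+\sqrt{S/\mu}\bigr).$$
Between $x^c$ and $x$, the functions $\partial_tf_i$ and $\partial_tg_l$ change by at most $C|e|\le C\sqrt S$. Since $k|Lx^c|\le C$, the term $kx^\top Lx$ changes by at most $S+C|e|$. Now (4) gives
$$|\Delta|\le C\bigl(S/\mu+\sqrt{S/\mu}\bigr).$$
As $k=\mu^{-2}$, Young's inequality gives the stated bound for small $\mu$.

Finally, $P\le C\mu^3$ implies $|e|\le C\mu^{3/2}$ and $|\Pi e|\le C\mu^{5/2}$. Then $s_l\ge s_l^c-C\mu^{3/2}\ge c\mu$, and Lemma 3.3(b) gives the remaining claims. ∎

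### 3.1 Feasibility and Convergence

We study the closed loop
$$\dot x=-kp+d(t). \tag{8}$$
Here $d$ is smooth, vanishes for $t\ge1$, and has bounds on itself and each derivative that are independent of $\varepsilon$. The law (3) corresponds to $d=0$. The extra term is needed only in Subsection 4.2.

**Theorem 3.6.** *Let Assumptions 1–3 hold, and let each agent start at a point that strictly satisfies its own constraints. There are constants $T$, $C$ and $\varepsilon_0>0$ such that the following hold for (8) and every $\varepsilon\in[0,\varepsilon_0]$.*

*(i) The solution exists for all $t\ge0$, and $g_l(x_i(t),t)<0$ for all $l\in I_i$.*

*(ii) For all $t\ge0$, we have $|x_i-z^*|\le C\sqrt\mu$ and $|x_i-x_j|\le C\mu^2$.*

*(iii) For $t\ge T$, every agent strictly satisfies all $M$ constraints, and*
$$0\le F(x_i,t)-F(z^*,t)\le M\mu+C\mu^{3/2}.$$

*Proof.* Let $w=x-x^\circ$. By Lemma 3.2,
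$$\frac{d}{dt}\frac{|w|^2}2=-k(G-C_1)+w^\top(d-\dot x^\circ)\le-k(c|w|-C)+C|w|. \tag{9}$$
On any interval $[0,T]$ we have $1\le k\le e^{2\alpha T}$, so $|x|\le C_T$ as long as the solution exists. Then (4) and Lemma 3.2 give $\partial_t\Phi\le C_T(1+\Lambda)\le C_T(1+|p|)$. Therefore
$$\dot\Phi=-k|p|^2+p^\top d+\partial_t\Phi\le C_T .$$
Thus $\Phi\le C_T$, and each $s_l$ is bounded away from zero. On $[0,T]$ the solution stays in a compact subset of $\mathcal D$ that does not depend on $\varepsilon$. This proves (i).

For large $k$, the right side of (9) is at most $-k(c|w|/2-C)$. Hence $|x|\le C$ for all $t$.

Now let $V=P+\frac12|e|^2$, so that $V\le CS$. For $t\ge T$, Lemma 3.5 and $|\dot x^c|\le C\mu^{-1/2}$ give
$$\dot V=-k|p|^2-kS+\Delta-e^\top\dot x^c\le-\tfrac12kS+C\mu\le-ckV+Ck\mu^3 .$$
Lemma 2.1 yields $P\le C\mu^3$. Lemma 3.5 and (7) then give (iii), and also (ii) for $t\ge T$. On $[0,T]$, statement (ii) follows by enlarging $C$, because $\mu\ge e^{-\alpha T}$. ∎

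### 3.2 Size of the Inputs

The gains in (3) are large. We now show that the input is nevertheless governed by the motion of the problem.

**Theorem 3.7.** *The constants in Theorem 3.6 can be chosen so that, for all $t\ge0$,*
$$|x^{(j)}(t)|\le C\mu^{1/2-j\beta},\qquad 1\le j\le q-2 .$$
*In particular, the law (3) satisfies $|u_i|\le C\mu^{1/2-\beta}$.*

*Proof.* On $[0,T]$ the claim follows from (8) and compactness. For $t\ge T$, the curve $X(t)=(x(t),t)$ lies in a tube. We prove by induction that $[X^{(j)}]\le C\sqrt\mu\,\Omega^j$.

We first construct a vector $\nu_j$ such that $\xi=x^{(j)}-\nu_j$ satisfies
$$p^{(j)}=H\xi,\qquad \|\dot\nu_j\|\le C(\sqrt\mu\,\Omega^{j+1}+\Omega\|\xi\|). \tag{10}$$
For $j=1$, take $\nu_1=\nu$ and use Lemma 3.4(e).

For $j\ge2$, the chain rule gives $p^{(j)}=Hx^{(j)}+R_j$. Here $h^\top R_j$ is a finite sum of terms
$$D^{r+1}\Phi[X^{(j_1)},\dots,X^{(j_r)},h],\qquad r\ge2,\quad j_1+\dots+j_r=j .$$
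Let $\nu_j=-H^{-1}R_j$. Lemma 3.4(b) and the induction hypothesis give $\|\nu_j\|\le C\sqrt\mu\,\Omega^j$. Moreover,
$$h^\top H\dot\nu_j=-h^\top\dot R_j-D^3\Phi[\dot X,\nu_j,h].$$
The terms of $\dot R_j$ have the same form, with total order $j+1$. The only ones not covered by the induction hypothesis are multiples of $D^3\Phi[\dot X,\nu_j+\xi,h]$. So Lemma 3.4(b) gives (10).

Now differentiate $\mu^2\dot x=-p$ a total of $j$ times. This gives $\dot\xi=-kH\xi+b$, where
$$|b|\le|\dot\nu_j|+C\sum_{r=1}^j|x^{(r)}|\le C(\sqrt\mu\,\Omega^{j+1}+\Omega\|\xi\|).$$
Since $\Omega\le\mu k$, for small $\mu$ we obtain
$$\frac d{dt}|\xi|^2\le-k\|\xi\|^2+C\mu\Omega^{2j+2}/k\le-ck|\xi|^2+Ck\mu^5\Omega^{2j+2}.$$
Lemma 2.1 gives $|\xi|\le C\mu^{5/2}\Omega^{j+1}$. By Lemma 3.4(a),
$$[\xi]\le C\mu^{3/2}\Omega^{j+1}\le C\sqrt\mu\,\Omega^j .$$
Adding the bound on $[(\nu,1)]$ if $j=1$, or on $[\nu_j]$ if $j\ge2$, completes the induction. ∎

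## 4. Optimal Consensus for Double-integrator and Higher Order Agents

We turn to agents whose input does not act directly on the velocity they need. The function $\Phi$ and the lemmas of Section 3 are unchanged.

### 4.1 Case I: Double Integrators that Measure Relative Positions

Consider $\dot x_i=v_i$ and $\dot v_i=u_i$. With $p_i$ as in (3), we propose
$$u_i=-(k-\gamma)v_i-k^2p_i. \tag{11}$$
No velocity of a neighbor is needed. A moving boundary can feed energy into an agent, so we add a growth condition.

*Assumption 4.* Wherever $g_l(z,t)<0$ for all $l\in I_i$, we have $|\partial_tf_i|\le C(1+|z|)$ and $|\partial_tg_l|\le C$ for $l\in I_i$.

This holds for every fixed problem. It also holds whenever each agent's own constraints confine it to a fixed bounded set.

**Theorem 4.1.** *Let Assumptions 1–4 hold. Let each agent start, with any velocity, at a point that strictly satisfies its own constraints. There are constants $T$, $C$ and $\varepsilon_0>0$ such that, under (11) and for every $\varepsilon\in[0,\varepsilon_0]$, statements (i)–(iii) of Theorem 3.6 hold and*
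$$|v_i|\le C\mu^{1/2-\beta},\qquad |u_i|\le C\mu^{1/2-2\beta}\qquad\text{for all }t\ge0 .$$

*Proof.* With $y=v/k$, the closed loop is
$$\dot x=ky,\qquad \dot y=-k(y+p).$$

*Step 1: feasibility.* Let $w=x-x^\circ$, $E=\Phi+\frac12|y|^2$ and $J=y^\top w+\frac12|w|^2$. Then
$$\dot E=-k|y|^2+\partial_t\Phi,\qquad \dot J=-k(G-C_1)+k|y|^2-(y+w)^\top\dot x^\circ .$$
By (4), Assumption 4 and Lemma 3.2, there is a constant $C_2>0$ with $\partial_t\Phi\le C_2G$ on all of $\mathcal D$. Define
$$W=E+C_2J+C_2^2|w|^2\ \ge\ \Phi+\tfrac14|y|^2+\tfrac12C_2|w|^2 .$$
Since $k\ge1$ and $G>0$, the terms containing $G$ in the resulting bound for $\dot W$ have a nonpositive sum. On $[0,T]$, therefore,
$$\dot W\le C_T(1+|y|^2+|w|^2).$$
As $\Phi\ge-C$, Gronwall's inequality bounds $\Phi$, $y$ and $w$. On $[0,T]$ the state thus stays in a compact subset of its domain, independently of $\varepsilon$. This proves (i).

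*Step 2: boundedness.* Let
$$W_0=E+\tfrac12J=\Phi+\tfrac14|y|^2+\tfrac14|y+w|^2 .$$
We have $\partial_t\Phi+|y+w|\,|\dot x^\circ|\le C(G+|y|^2)$. For large $k$, it follows that
$$\dot W_0\le-\tfrac k4\,(G+|y|^2-2C_1).$$
By Lemma 3.2, $W_0\le C$ wherever $G+|y|^2\le2C_1$. Hence $W_0$ is bounded above, and $|x|\le C$ for all $t$.

*Step 3: convergence.* Let $V=P+\frac14|y|^2+\frac14|y+e|^2$, so that $V\le C(S+|y|^2)$. For $t\ge T$, Lemma 3.5 gives
$$\dot V=-\tfrac k2(S+|y|^2)+\Delta-\tfrac12(y+e)^\top\dot x^c\le-\tfrac k8(S+|y|^2)+C\mu .$$
Lemma 2.1 yields $V\le C\mu^3$. As before, the trajectory enters a tube, and (ii) and (iii) follow. We also obtain the rough bound $|v|=k|y|\le C\mu^{-1/2}$.

*Step 4: the input.* Put $a=\dot y$ and $\xi=v-\nu$. Then $u=ka+\gamma v$. By Lemma 3.4(e),
$$\dot a=\gamma a-k(a+H\xi),\qquad \dot\xi=ka+b,\qquad b=\gamma(\xi+\nu)-\dot\nu .$$
Parts (c)–(e) of that lemma and the rough bound on $v$ give
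$$\|b\|\le C(\sqrt\mu\,\Omega^2+\Omega\|\xi\|),\qquad |\xi^\top\dot H\xi|\le C\mu^{-3/2}\|\xi\|^2 .$$
For $Y=\frac12\|\xi\|^2+\frac14|a|^2+\frac14|\xi+a|^2$, direct computation gives
$$\dot Y=-\tfrac k2(\|\xi\|^2+|a|^2)+\tfrac12\xi^\top\dot H\xi+\xi^\top Hb+\tfrac12(\xi+a)^\top b+\tfrac\gamma2(\xi+2a)^\top a .$$
Both $\mu^{-3/2}/k$ and $\Omega/k$ tend to zero with $\mu$. For small $\mu$, Young's inequality therefore gives
$$\dot Y\le-ckY+C\mu\Omega^4/k=-ckY+Ck\mu^5\Omega^4 .$$
By Lemma 2.1, $|\xi|+|a|\le C\mu^{5/2}\Omega^2$. Hence
$$|v|\le|\nu|+|\xi|\le C\sqrt\mu\,\Omega,\qquad |u|\le k|a|+\gamma|v|\le C\sqrt\mu\,\Omega^2 .$$
On $[0,T]$ these bounds follow from Step 1. ∎

*Remark 1.* For a fixed problem, take $\varepsilon=0$. Then no parameter depends on the problem or the graph, and the errors, velocities and inputs are $O(e^{-\alpha t/2})$ for any chosen $\alpha$. In this case the proofs of (i)–(iii) use only $C^2$ data, since they need Lemma 3.4 only in parts (a), (d), and (b) with $r=2$. With a common constraint, a strictly feasible start implies Assumption 2. Statements (i)–(iii) therefore cover every problem in Theorems 3.4 and 4.3 of Adibzadeh et al. (2017).

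### 4.2 Case II: Agents of Any Order that Share their States

Consider $x_i^{(m)}=u_i$ with $m\ge2$. In this subsection only, agent $i$ also receives the full states of its neighbors and knows the derivatives of its own data up to order $m$.

Let $\zeta_i=\dot x_i+kp_i$. The agent can compute $\zeta_i,\dots,\zeta_i^{(m-2)}$ and the difference $\zeta_i^{(m-1)}-u_i$. Let $d_i(t)$ be the Taylor polynomial of $\zeta_i$ of degree $m-2$ at $t=0$, multiplied by a fixed smooth cutoff that equals $1$ near $0$ and vanishes for $t\ge1$. Define $u_i$ by
$$\Bigl(\frac d{dt}+1\Bigr)^{m-1}(\zeta_i-d_i)=0. \tag{12}$$

**Theorem 4.2.** *Let Assumptions 1–3 hold with $q=m+2$, and let each initial position strictly satisfy the agent's own constraints. There are constants $T$, $C$ and $\varepsilon_0>0$ such that, under (12) and for every $\varepsilon\in[0,\varepsilon_0]$, statements (i)–(iii) of Theorem 3.6 hold and $|u_i|\le C\mu^{1/2-m\beta}$ for all $t\ge0$.*

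*Proof.* Equation (12) has zero initial data, so $\zeta_i=d_i$. Thus $x$ solves (8). The Taylor coefficients of $\zeta_i$ are bounded independently of $\varepsilon$. Apply Theorem 3.6, and Theorem 3.7 with $j=m$. ∎

## 5. Optimal Accuracy and Examples

We now express the results in terms of an input bound. The control law is (3) for $m=1$, (11) for $m=2$, and (12) for $m\ge3$, each under the hypotheses of its theorem.

**Theorem 5.1.** *Let $U$ be sufficiently large.*

*(a) If $2m\beta\le1$, the choice $\varepsilon=0$ gives $|u_i|\le U$ and $|x_i-z^*|\le Ce^{-\alpha t/2}$ for all $t\ge0$.*

*(b) If $2m\beta>1$, a suitable $\varepsilon>0$ gives $|u_i|\le U$ and*
$$|x_i(t)-z^*(t)|\le C\bigl(U^{-1/(2m\beta-1)}+e^{-\alpha t/2}\bigr)\qquad\text{for all }t\ge0,$$
*with $C$ independent of $U$. In both (a) and (b), statements (i)–(iii) of Theorem 3.6 hold.*

*(c) For each $\beta\in\{\frac12,1\}$ there is a problem, satisfying Assumptions 1–4 for every $q$, with the following property. Whenever $2m\beta>1$, every trajectory of $x_i^{(m)}=u_i$ with $|u_i|\le U$ obeys*
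$$\limsup_{t\to\infty}|x_i(t)-z^*(t)|\ge c\,U^{-1/(2m\beta-1)} .$$

*Proof.* We have shown that $|u_i|\le C\mu^{1/2-m\beta}$ and $|x_i-z^*|\le C\sqrt\mu$, with $C$ independent of $\varepsilon$. Part (a) follows from $\mu\le1$. For (b), take $\varepsilon=(C/U)^{2/(2m\beta-1)}$, which is at most $\varepsilon_0$ for large $U$, and use $\varepsilon\le\mu\le\varepsilon+e^{-\alpha t}$.

For (c), let $\mathcal E$ denote the upper limit of the error. An $m$-th finite difference of $x_i$ with step $\tau$ has norm at most $U\tau^m$. Suppose that an $m$-th difference of $z^*$ with this step has norm at least $A$ at arbitrarily late times. Then
$$A\le2^m\mathcal E+U\tau^m. \tag{13}$$

*Example 1: a regular problem.* Let $n=1$. Give every agent the objective $(z-\sin t)^2$ and the constraint $-z\le0$. Then $z^*=\max\{0,\sin t\}$.

For small $\tau$, the $m$-th difference on the points $2\pi j-(m-1)\tau,\dots,2\pi j,\,2\pi j+\tau$ equals $\sin\tau\ge\tau/2$. For $m\ge2$, choose $\tau=(4U)^{-1/(m-1)}$. Then $U\tau^m=\tau/4$, and (13) gives $\mathcal E\ge2^{-m-2}\tau$.

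*Example 2: Slater's condition only.* Let $n=2$ and $\delta(t)=\sin(\sqrt2\,t)$. Give every agent the objective
$$f_i=\frac1{2N}\bigl(z_1^2+(z_2+1)^2\bigr)$$
and the constraint $|z|^2-9\le0$. In addition, give agents 1 and 2 the respective constraints
$$g_\pm(z,t)=\pm(\delta(t)z_1-\sin t)-z_2\le0 .$$
Assumptions 1, 2 and 4 hold, with $z^\circ=(0,2)$, and any connected graph may be used.

If $\sin t=0$, feasibility forces $z_2\ge0$, so $z^*=0$. If $\sin t\ge\delta^2$, then
$$z^*=(\lambda\delta,\ \lambda-1),\qquad \lambda=\frac{1+\sin t}{1+\delta^2}\in[1,2]. \tag{14}$$
Indeed, at this point $g_-=0$, $g_+=-2(\lambda-1)\le0$, $|z|^2\le5$ and $\nabla F+\lambda\nabla g_-=0$.

Fix a small $\eta>0$ and let $\tau=2\eta^2$. Since $\sqrt2$ is irrational, there are arbitrarily large times $t_0\in2\pi\mathbb Z$ with $|\delta(t_0)-\eta|\le\eta^2$. At $t=t_0+r\tau$, for $r=1,\dots,m$, we have
$$\delta=\eta+O(\eta^2),\qquad \delta^2\le\sin t\le2m\eta^2 .$$
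By (14), $z_1^*=\eta+O(\eta^2)$ at these $m$ times, whereas $z_1^*(t_0)=0$. The $m$-th difference of $z_1^*$ therefore has modulus $\eta+O(\eta^2)\ge\eta/2$.

Choose $\eta=(2^{m+2}U)^{-1/(2m-1)}$. Then $U\tau^m=\eta/4$, and (13) gives $\mathcal E\ge2^{-m-2}\eta$. By part (a) with $m=1$, this problem cannot be regular, so $\beta=1$. ∎

*Remark 2.* It is classical that the solution of a smooth parametric program can fail to be Lipschitz when the active gradients become dependent (Robinson, 1982). Example 2 makes this happen at every scale within one problem. On that problem no bounded input achieves exact tracking, even for a single integrator that may violate the constraints. Any theorem of exact tracking with bounded inputs thus needs a hypothesis beyond Assumptions 1–4.

## 6. Conclusion

We obtained constrained optimal consensus for single and double integrators with unequal Hessians and distinct, possibly moving, constraints. The laws use local first-order information and relative positions, and they keep every agent strictly inside its own set. On fixed problems they converge exactly, with vanishing inputs. On time-varying problems they attain the best possible order of accuracy for a given input bound. The same orders of optimality extend to all integrator chains when states are shared.

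The results are sharp in their dependence on $U$. We did not optimize the dependence on the graph, and choosing $\varepsilon$ for a specific $U$ requires a bound on $C$. The agents share a clock, and the feedback gains grow without bound when $\varepsilon=0$, so measurement noise needs a separate study. We also leave open whether relative positions suffice for the optimal order when $m\ge3$.

## 7. Appendix

Here we prove Lemma 3.4. Write $\Phi=\Phi_0+Q$, where $Q=\frac k2x^\top Lx$.

Let $2\le r\le q$, and take directions $Z_1,\dots,Z_r$ with $[Z_j]_0\le\sqrt\mu$, the last of which is spatial. Then $|h_j|\le\sqrt\mu$ and $|\theta_j|\le1$. Unless the problem is fixed, also $|\theta_j|\le\sqrt\mu$. In either case, every derivative of $f_i$ or $g_l$ of order at least two along these directions is $O(\mu)$.

Every derivative of $\ln s_l$ of positive order is a polynomial in the quotients $D^jg_l[\cdots]/s_l$. For $j=1$, these have modulus at most $1$, by the definition of $[\cdot]_0$. For $j\ge2$, they are bounded because $s_l\ge\mu/K$. The derivatives of $\mu$ along the $Z_j$ are $O(\mu)$. Since $Z_r$ is spatial, no undifferentiated logarithm occurs in the Leibniz expansion of $\mu\ln s_l$. Hence $D^r\Phi_0[Z_1,\dots,Z_r]=O(\mu)$. By multilinearity, for arbitrary directions,
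$$|D^r\Phi_0[Z_1,\dots,Z_{r-1},h]|\le C\mu^{1-r/2}[Z_1]_0\cdots[Z_{r-1}]_0[h]_0. \tag{15}$$

Now suppose that $[Z_j]\le\sqrt\mu$ for all $j$. Each term of $D^rQ$ is a product of $k$ or one of its derivatives, some of the $\theta_j$, and a factor $a^\top Lb$ with $a,b\in\{x,h_1,\dots,h_r\}$. Each of these vectors satisfies $ka^\top La\le C\mu$; for $x$, this follows from $|\Pi x|\le K\mu^2$. By the Cauchy–Schwarz inequality, $D^rQ=O(\mu)$. Thus (15) holds for $\Phi$, with $[\cdot]$ in place of $[\cdot]_0$.

*Parts (a) and (b).* The case $r=2$ gives $\|h\|\le C[h]$, and Lemma 3.3(a) gives the reverse inequality. The comparison with $|h|$ follows from the definition of $[h]$. Part (b) is now the version of (15) for $\Phi$.

*Part (c).* Use (15) with $r=3$, the bound $[Z]_0\le C\mu^{-1/2}|Z|$, and the identity $D^3Q[Z,h,h]=\theta\dot k\,h^\top Lh$.

*Part (d).* The definition of $\nu$ says that
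$$D^2\Phi[(\nu,1),h]=0\qquad\text{for every spatial }h. \tag{16}$$
We argue as in Céa's lemma. For any vector $h_0$,
$$\|\nu-h_0\|^2=-D^2\Phi[(h_0,1),\nu-h_0]\le C[(h_0,1)]\,\|\nu-h_0\| .$$
Consequently, both $\|\nu-h_0\|$ and $[(\nu,1)]$ are at most $C[(h_0,1)]$.

Take $h_0=0$. The norm $[(0,1)]$ equals $\sqrt\mu$ for fixed problems and is at most $C\mu^{-1/2}$ otherwise. This proves the bound on $\|\nu\|$ in all cases, and the bound on $[(\nu,1)]$ for $\beta\in\{0,1\}$.

For $\beta=\frac12$, take $h_0=\mathbf 1\otimes\omega$, so that $Lh_0=0$. Since $|x_i-z^*|\le K\sqrt\mu$, Definition 3.1 gives, at $x_{i(l)}$,
$$|\nabla g_l^\top\omega+\partial_tg_l|\le C|g_l(z^*,t)|+C\sqrt\mu\le C(s_l+\sqrt\mu).$$
With $s_l\ge\mu/K$, this yields $[(h_0,1)]\le C=C\sqrt\mu\,\Omega$.

*Part (e).* We have $\dot p=H\dot x+\partial_tp=H\xi$. Differentiating (16) along the curve gives
$$h^\top H\dot\nu=-D^3\Phi[(\dot x,1),(\nu,1),h].$$
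Since $[(\dot x,1)]\le[(\nu,1)]+C\|\xi\|$, parts (b) and (d) give the claim. ∎
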